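# Cannot-Link Constraints Can Replace Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained normalized cut is hard for two seemingly unrelated reasons: its balancing denominator and its cannot-link constraints. We show that the second reason contains the first. Any $\alpha$-approximation for the minimum cut under cannot-link constraints, that is, for Min UnCut, yields an $O(\alpha)$-approximation for the constrained normalized cut with a balanced optimum, and for Balanced Separator. The reduction has size $n^{O(\log\log n)}$. Without any balance assumption, we reduce the problem in polynomial time and with constant loss to the bipartiteness ratio. The construction also transfers large semidefinite integrality gaps with constant loss. Combined with a recent lower bound for sparsest cut, this gives a gap of $\Omega(\sqrt{\log n}/(\log\log n)^3)$ for the standard relaxation of Min UnCut. It matches the upper bound known since 2005 up to the iterated logarithms.

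## 1 Introduction

Graph-based clustering looks for a partition that cuts little edge weight. Since the trivial partition cuts nothing, something has to force the two sides apart. The normalized cut [SM00] does this globally, by dividing by a measure of balance. Constrained clustering [WCRS01] does it locally, by prescribing pairs of items that lie on different sides (cannot-links), together with pairs that lie on the same side (must-links).

Rangapuram and Hein [RH12] combine the two mechanisms. They give a tight continuous relaxation of the constrained normalized cut and a descent method that satisfies all constraints, but has no global guarantee. They also show that must-links can be removed by merging vertices. Cannot-links are less simple. Earlier methods encode them by linear equations $f_p=-f_q$ [EOK07, XLS09]. Rangapuram and Hein object that zero satisfies these equations and that they favor sides of equal volume.

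Each mechanism on its own gives a classical problem. Normalization alone gives Sparsest Cut and Balanced Separator, while cannot-links alone give Min UnCut [KV06]. Both kinds of problem have $O(\sqrt{\log n})$-approximations [ARV09, ACMM05]. Uniform Sparsest Cut and Min UnCut were recently shown, in separate papers, to be NP-hard to approximate within every constant [OAI26a, OAI26b]. The problems share their techniques, see e.g. [MT18], but we know of no earlier reduction between them that preserves approximation ratios. The route from small-set expansion through Unique Games [RS10, KKMO07] needs a much stronger promise. The closest result is that of Krauthgamer and Wagner [KW14], who reduce sparsest cut with a single cannot-link to the unconstrained problem.

The semidefinite relaxations are understood to very different degrees. For sparsest cut the gap is $\Omega(\sqrt{\log n})$ with general demands [NY18] and $(\log n)^{1/2-o(1)}$ with uniform demands [OAI26c]. For Min UnCut, the lower bounds known to us descend from Khot and Vishnoi [KV15], whose bound is a power of $\log\log n$. The later refinements of that method, such as [KM13], remain at $(\log n)^{o(1)}$.

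This paper makes three contributions. First, we show that cannot-links can simulate normalization at constant loss (Theorem 3.1). For balanced optima and quasi-polynomial time, the constrained normalized cut therefore has the same approximation exponent as the problem with its denominator deleted. Second, we show that both objections to the linear encoding can be overcome. Every instance, with hard or soft constraints, reduces to its one-homogeneous form in polynomial time and at constant loss (Theorem 4.1). Third, we turn large integrality gaps for uniform sparsest cut into gaps of the same order for Min UnCut (Theorem 5.1). With [OAI26c], this shows that the exponent $1/2$ in the analysis of [ACMM05] cannot be improved.

**Notation.** Let $G(V,w,b)$ be an undirected graph with $n\ge2$ vertices, edge weights $w\ge0$ and vertex weights $b\ge0$, scaled so that $b(V)=1$. For $C\subseteq V$ put
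$$\operatorname{cut}(C)=\sum_{i\in C,\,j\notin C}w_{ij},\qquad \operatorname{bal}(C)=b(C)\,b(\overline C),\qquad \operatorname{NCut}(C)=\frac{\operatorname{cut}(C)}{\operatorname{bal}(C)}.$$
Ratios are taken only when the denominator is positive. We write $\|C\|=\min\{b(C),b(\overline C)\}$ and use $\oplus$ for the symmetric difference. Then
$$\|C\|/2\le\operatorname{bal}(C)\le\|C\|,\qquad \|C\oplus D\|\ge\|C\|-\|D\|.$$
Inputs of algorithms are rational, and $0\cdot\infty=0$.

## 2 Constrained Cut Problems With and Without Normalization

We treat edges and constraints together as *links* $e=\{i,j\}$, each with a sign $s_e=\pm1$ and a weight $w_e\in(0,\infty]$. Loops and parallel links are allowed. Edges and must-links are positive, and a partition violates them by separating their ends. Cannot-links are negative, and a partition violates them by not separating their ends. Let $\operatorname{cost}(C)$ be the weight of the links that $(C,\overline C)$ violates, and let
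$$\hat F(C)=\operatorname{cost}(C)/\operatorname{bal}(C).$$
If the constraints are *hard*, meaning that they have infinite weight, then minimizing $\hat F$ is the constrained normalized cut problem. If they have weight $\gamma$, we obtain the soft functional $\hat F_\gamma$ of [RH12]. We assume that $\hat F$ is finite somewhere.

Minimizing $\operatorname{cost}(C)$ over all $C\subseteq V$ is the same problem without normalization. When all links are negative and finite, it is **Min UnCut**. The general case reduces to this one with twice as many vertices:

1. Join each vertex $j$ to a new twin $j'$ by a hard cannot-link.
2. Replace each positive link $\{i,j\}$ by a negative link $\{i,j'\}$.
3. Drop the loops and replace $\infty$ by a sufficiently large number.

We use the name Min UnCut for both forms.

**Definition 2.1.** *A partition $C^*$ is **$\rho$-balanced** if $\|C^*\|\ge\rho$. An algorithm is a **$(\beta,\rho)$-approximation** if its output $C$ satisfies $\hat F(C)\le\beta\hat F(C^*)$ for every $\rho$-balanced $C^*$.*

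This is an ordinary $\beta$-approximation if $\rho=0$, or if some optimal partition is $\rho$-balanced.

### 2.1 Separation of the two difficulties via switching

Once one cheap partition is known, the constraints it satisfies can all be treated as must-links. The following auxiliary lemma combines this observation with the usual peeling of sparse cuts [LR99].

**Lemma 2.1.** *Suppose we have an $\alpha$-approximation for Min UnCut and a $(\beta,\rho/2)$-approximation for the unconstrained normalized cut. Then one call of the first and at most $n$ calls of the second give a $(16\alpha+24\beta,\rho)$-approximation for $\hat F$.*

*Proof.* Let $D$ be the output of the first algorithm. Let $G_D$ be the graph whose edges are the links satisfied by $D$, with their signs forgotten. Such a link is violated by $D\oplus Y$ exactly when $Y$ cuts it. Hence
$$\operatorname{cut}_{G_D}(Y)\le\operatorname{cost}(D\oplus Y)\le\operatorname{cost}(D)+\operatorname{cut}_{G_D}(Y).\tag{1}$$
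We merge the ends of the infinite edges of $G_D$, as in [RH12].

Start with $U=\emptyset$. While $b(U)<1/8$, run the second algorithm on $G_D$ with the weights $b'$ obtained by conditioning $b$ on $V\setminus U$. Add to $U$ the side $Y$ of its output with $0<b'(Y)\le1/2$, and stop if it returns no such set. Output the best of all the sets $D\oplus U$ encountered, including $D$.

Fix a $\rho$-balanced $C^*$ of finite cost $K$, and put $r=\|C^*\|$. Then $\operatorname{cost}(D)\le\alpha K$ and $K/r\le\hat F(C^*)$. If $\|D\|\ge r/8$, then $\hat F(D)\le16\alpha K/r$ and we are done.

Otherwise $Y^*=C^*\oplus D$ has $\|Y^*\|\ge7r/8$, and $\operatorname{cut}_{G_D}(Y^*)\le K$ by (1). As long as $b(U)<r/4$, the set $Y^*$ is $r/2$-balanced for $b'$ and has normalized cut at most $4K/r$. Each such step therefore finds a set $Y$ with
$$\operatorname{cut}_{G_D}(Y)\le\frac{4\beta K}{r}\,b'(Y)\le\frac{32\beta K}{7r}\,b(Y\setminus U).$$

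Consider the first $U$ with $b(U)\ge r/4$. It has $b(U)\le9/16$, so $\|U\|\ge r/4$ and $b(U)\le\frac97\|U\|$. Summing over the steps gives
$$\operatorname{cut}_{G_D}(U)\le6\beta\,\frac Kr\,\|U\|.\tag{2}$$
By (1), $\operatorname{cost}(D\oplus U)\le(4\alpha+6\beta)\frac Kr\|U\|$. Moreover $\|D\oplus U\|\ge\|U\|/2$, so $\operatorname{bal}(D\oplus U)\ge\|U\|/4$. This proves the claim. ∎

It remains to obtain the second algorithm from the first.

## 3 Reduction of the Normalized Cut to Cannot-Link Constraints

The Cartesian power $G^m$ has vertex set $V^m$ and vertex weights $\mu=b^{\otimes m}$. Tuples $z,z'$ that differ only in coordinate $j$ are joined by an edge of weight $w_{z_jz'_j}\prod_{l\ne j}b_{z_l}$. We write $\operatorname{cut}_m$ and $\operatorname{bal}_m$ for cut and balance in $G^m$.

A *fiber* $A_{j,z}\subseteq V$ of a set $A\subseteq V^m$ consists of the values of coordinate $j$ that give a point of $A$ when the other coordinates are those of $z$. The next lemma is standard, see e.g. [ST11].

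**Lemma 3.1.** *If $\operatorname{bal}_m(A)>0$, then some fiber $Y$ of $A$ has $\operatorname{NCut}(Y)\le\operatorname{cut}_m(A)/\operatorname{bal}_m(A)$.*

*Proof.* By definition, $\operatorname{cut}_m(A)=\sum_j\mathbb E_{z\sim\mu}\operatorname{cut}(A_{j,z})$. The balance of a set is the variance of its indicator. So the Efron–Stein inequality [ES81] reads $\operatorname{bal}_m(A)\le\sum_j\mathbb E_{z\sim\mu}\operatorname{bal}(A_{j,z})$. Some term has a ratio no larger than the ratio of the two sums. ∎

We now need cannot-links on $G^m$ that force every good solution to be balanced, and that can be written down without knowing a good cut of $G$. Take $m=2k$ and let $\sigma$ swap the entries of each pair:
$$\sigma(u_1,v_1,\dots,u_k,v_k)=(v_1,u_1,\dots,v_k,u_k).$$
Let $H_{k,\gamma}$ be $G^{2k}$ together with a cannot-link $\{z,\sigma z\}$ of weight $\gamma\mu(z)$ for each $z$. In this instance
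$$\operatorname{cost}(A)=\operatorname{cut}_{2k}(A)+\gamma\,\eta(A),\qquad \eta(A)=\mu\{z:\mathbf 1_A(z)=\mathbf 1_A(\sigma z)\}.$$
Since $\sigma$ preserves $\mu$, we have
$$\min\{\mu(A),\mu(\overline A)\}\ge(1-\eta(A))/2.\tag{3}$$

Any cut of $G$ breaks the symmetry $\sigma$ by von Neumann's rule for extracting a fair bit from a biased coin [vN51]. A related use of a hidden set to label tuples appears in [RS10]. What matters here is that the resulting cut does not grow with $k$.

**Lemma 3.2.** *For every $C$ with $\operatorname{bal}(C)>0$ there is a set $A\subseteq V^{2k}$ with*
$$\operatorname{cut}_{2k}(A)\le\operatorname{NCut}(C),\qquad \eta(A)=(1-2\operatorname{bal}(C))^k.$$

*Proof.* Call a pair $(u_i,v_i)$ *split* if exactly one of its entries lies in $C$. The pairs are split independently, each with probability $p=2\operatorname{bal}(C)$. Let $A$ consist of the tuples that have a split pair and whose first split pair has $u_i\in C$.

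If $z$ has a split pair, then exactly one of $z$ and $\sigma z$ lies in $A$. Otherwise neither does. This gives the value of $\eta(A)$.

Every fiber of $A$ is one of $\emptyset,V,C,\overline C$. A fiber in coordinate $u_i$ or $v_i$ is $\emptyset$ or $V$ whenever an earlier pair is split. Thus
$$\operatorname{cut}_{2k}(A)\le2\sum_{i=1}^k(1-p)^{i-1}\operatorname{cut}(C)\le\frac{2\operatorname{cut}(C)}p=\operatorname{NCut}(C).\qquad∎$$

The denominator of the normalized cut thus appears as the waiting time for a split pair. This leads to the following algorithm.

> **Algorithm 1: Normalized cut from Min UnCut**
>
> 1. If some connected component of $G$ has positive balance, return it.
> 2. For each power of two $\gamma$ in the range specified below, run the Min UnCut algorithm on $H_{k,\gamma}$.
> 3. Among all fibers of all the sets obtained, return one with the smallest normalized cut.

**Theorem 3.1.** *Suppose that Min UnCut on $N$ vertices can be approximated within a nondecreasing factor $\alpha(N)$. Let $0<\rho\le1/2$, and let the integer $k$ satisfy*
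$$k\ge\frac2\rho\ln\big(8\alpha(n^{2k})\big).$$
*Then $\hat F$, with arbitrary hard and soft constraints, has a $(280\,\alpha(n^{2k}),\rho)$-approximation. It calls the Min UnCut algorithm on instances with at most $n^{2k}$ vertices. The number of calls and the remaining running time are polynomial in $n^k$ and the input length.*

*Conversely, a $(\beta,1/2)$-approximation for the constrained normalized cut gives a $\beta$-approximation for Min UnCut, by a reduction of linear size.*

*Proof.* Write $\alpha=\alpha(n^{2k})$. We show that Algorithm 1 is an $(11\alpha,\rho/2)$-approximation for the unconstrained problem. Lemma 2.1 then gives the factor $16\alpha+24\cdot11\alpha=280\alpha$.

If step 1 returns a set, its cut is zero. Otherwise let $C$ be $\rho/2$-balanced and put $\lambda=\operatorname{NCut}(C)>0$. Since $|\log\lambda|$ is polynomially bounded in the input length, a range of polynomially many powers of two contains a value $\gamma\in[4\alpha\lambda,8\alpha\lambda]$.

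As $2\operatorname{bal}(C)\ge\rho/2$, Lemma 3.2 shows that $H_{k,\gamma}$ has a solution of cost at most
$$\lambda+\gamma e^{-k\rho/2}\le2\lambda.$$
The set $A$ returned for this $\gamma$ therefore has $\operatorname{cut}_{2k}(A)\le2\alpha\lambda$ and $\eta(A)\le1/2$. By (3), $\operatorname{bal}_{2k}(A)\ge3/16$. Lemma 3.1 gives a fiber with normalized cut at most $\frac{32}3\alpha\lambda\le11\alpha\lambda$.

For the converse we use the usual double cover [ACMM05]. Given a Min UnCut instance with negative links, take the vertex set $V\times\{+,-\}$ with uniform weights. Impose a hard cannot-link between $(i,+)$ and $(i,-)$ for every $i$. For each link $\{i,j\}$, add the edges $\{(i,+),(j,-)\}$ and $\{(i,-),(j,+)\}$ with the same weight. The feasible partitions correspond to the subsets of $V$. Each has balance $1/4$, and its cut is twice the cost of the subset. ∎

For constant $\rho$ and polylogarithmic $\alpha$ we can take $k=O(\log\log n)$. Then $\log n^{2k}=O(\log n\log\log n)$, and we obtain the following.

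**Corollary 3.1.** *Fix $\theta>0$ and $0<\rho\le1/2$. Min UnCut has a quasi-polynomial time $(\log n)^{\theta+o(1)}$-approximation if and only if the constrained normalized cut has a quasi-polynomial time $((\log n)^{\theta+o(1)},\rho)$-approximation.*

The reduction also covers Balanced Separator in its usual bicriteria form. Suppose that $G$ has a $\rho$-balanced cut of weight $K$, and take $D=\emptyset$ in the proof of Lemma 2.1. By (2), we find a $\rho/4$-balanced cut of weight $O(\alpha K/\rho)$. Any improvement of the exponent $1/2$ for Min UnCut thus improves it for Balanced Separator in quasi-polynomial time.

Theorem 3.1 has two limitations. Its size is superpolynomial when $\alpha$ grows, and it is inefficient for very small $\rho$. We do not know how to remove either one for Min UnCut. Both disappear for the target problem of the next section.

## 4 Cannot-Link versus Linear Constraints

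For vertex weights $\pi\ge0$, consider the problem
$$\min_{f\in\{-1,0,1\}^V}\frac{R(f)}{\sum_i\pi_i|f_i|},\qquad R(f)=\frac12\sum_{e=\{i,j\}}w_e\,|f_i-s_ef_j|.\tag{4}$$
Hard constraints become the equations $f_p=\pm f_q$, so (4) is the one-homogeneous form of the linear encoding. Up to a factor of two and the twin construction of Section 2, it is Trevisan's **bipartiteness ratio** [Tre12] with general vertex weights [SYY25]. We allow these weights to vanish.

The preference of this encoding for equal volumes does no harm on $G^2$.

**Lemma 4.1.** *An $\alpha$-approximation for (4) on $n^2$ vertices gives a $2\alpha$-approximation for the unconstrained normalized cut on $n$ vertices.*

*Proof.* Use $G^2$ with $\pi=\mu$ and the hard constraints $f(u,v)=-f(v,u)$. The function $f(u,v)=\mathbf 1_C(u)-\mathbf 1_C(v)$ has $R(f)=\operatorname{cut}(C)$ and denominator $2\operatorname{bal}(C)$. So the optimum of (4) is at most half the optimal normalized cut.

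Conversely, let $f$ be feasible and put $A=\{f=1\}$. Then $\{f=-1\}=\sigma A$, so the ratio of $f$ is $\operatorname{cut}_2(A)/(2\mu(A))$. Since $\mu(A)\le1/2$, we have $\operatorname{bal}_2(A)\ge\mu(A)/2$. Lemma 3.1 gives a fiber whose normalized cut is at most four times the ratio of $f$. ∎

The zeros of a solution of (4) are usually filled in by recursion, which loses a logarithmic factor [Tre12, SYY25]. We avoid this loss by covering the vertices with multiplicative weights and combining the pieces in random order. This scheme is used for other partitioning problems in [KT02, BFK+11].

**Lemma 4.2.** *An $\alpha$-approximation for (4) gives a $6\alpha$-approximation for Min UnCut, using $O(n\log n)$ calls on the same links.*

*Proof.* Let $K$ be the minimum cost and put $T=\lceil\log_2n\rceil$. We compute solutions $f^1,f^2,\dots$ of (4) as follows. Let $t_i$ count the solutions so far that are nonzero at $i$. Use the weights $\pi_i=2^{-t_i}$ if $t_i<T$, and $\pi_i=0$ otherwise. Stop when $\pi=0$, which happens after at most $nT$ rounds.

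Let $\theta_l$ be the fraction of the current weight $\pi(V)$ that lies on the support of $f^l$. Comparison with an optimal $\pm1$ vector gives $R(f^l)\le\alpha K\theta_l$.

Round $l$ multiplies $\pi(V)$ by at most $1-\theta_l/2$. The total weight starts at $n\le2^T$ and is at least $2^{1-T}$ before the last round. Hence
$$\sum_l\theta_l\le2(2T-1)\ln2+1\le3T.$$

Now order the solutions at random, and give each vertex its first nonzero value. For a link $e=\{i,j\}$, at least $T$ solutions are nonzero at $i$ or $j$. The link is satisfied if the first of them has $f_i=s_ef_j$. This fails with probability at most $\frac1T\sum_l|f^l_i-s_ef^l_j|$, which is zero for hard links. The expected cost is therefore at most
$$\frac2T\sum_lR(f^l)\le6\alpha K.$$
Given a prefix of the order, each failure probability is an explicit ratio of counts. So the method of conditional expectations finds a suitable order deterministically. ∎

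Inserting both lemmas into Lemma 2.1 with $\rho=0$ gives the following result.

**Theorem 4.1.** *Suppose that (4) has a polynomial-time approximation with nondecreasing factor $\alpha(N)$. Then every instance of the constrained normalized cut problem, with hard or soft constraints, can be approximated in polynomial time within $144\,\alpha(n^2)$.*

## 5 Semidefinite Relaxation of Cannot-Link Constraints

For Min UnCut with negative links, the relaxation of [ACMM05] is
$$\min\ \frac12\sum_{e=\{i,j\}}w_e\big(1+\langle\zeta_i,\zeta_j\rangle\big).\tag{5}$$
Here the $\zeta_i$ are unit vectors, and any three vectors $a,a',o$ from $\{\pm\zeta_i\}$ must satisfy the triangle inequality $\langle a-o,a'-o\rangle\ge0$.

For the normalized cut with uniform $b$, the Goemans–Linial relaxation minimizes $2\sum_{i<j}w_{ij}d(i,j)$ over squared Euclidean semimetrics $d$ with $\mathbb E\,d(u,v)=1$. Here and below, expectations are over independent uniform vertices. For either relaxation, the *gap* of an instance is the true optimum divided by the relaxed optimum.

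Given a solution $d$ on $G$, we want vectors on $G^2$ with $\zeta_{(v,u)}=-\zeta_{(u,v)}$. Antisymmetrizing a tensor product achieves this, but it destroys the triangle inequalities. We first show that violations of a particular form can be repaired, and then construct vectors whose violations have that form.

### 5.1 Restoring the triangle inequalities by an odd kernel

Triangle inequalities are repaired by tensor powers in [KV15] and by Gaussian kernels at many scales in [OAI26c]. The next lemma combines these two ideas in a way that preserves antipodal pairs.

**Lemma 5.1.** *Let $Z=-Z$ be a finite set of unit vectors, and let $\Lambda,\varepsilon>0$. Suppose that all $a,a',o\in Z$ satisfy*
$$\langle a-o,a'-o\rangle\ge-\Lambda xy-\varepsilon\min\{x,y\},\qquad x=1-\langle a,o\rangle,\quad y=1-\langle a',o\rangle.\tag{6}$$
*Let $q\ge2\Lambda+3$ be an odd integer and let $(2q+1)\varepsilon\le\tau<1$. Then there is an odd map $a\mapsto\tilde a$ from $Z$ to unit vectors that satisfy all triangle inequalities, with*
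$$1-\langle\tilde a,\tilde o\rangle\le(q+2)\big(1-\langle a,o\rangle\big)^{1-\tau}.$$

*Proof.* On $[-1,1]$ define
$$\Psi(t)=t^q\exp\big(-(1-t^2)^{1-\tau}\big).$$
The power series of $1-(1-t^2)^{1-\tau}$ has nonnegative coefficients, and hence so does that of $\Psi$. Also $\Psi$ is odd and $\Psi(1)=1$. By the Schur product theorem, there are unit vectors with $\langle\tilde a,\tilde o\rangle=\Psi(\langle a,o\rangle)$, and the map $a\mapsto\tilde a$ is odd.

For $t\ge0$ we have $1-\Psi(t)\le q(1-t)+(1-t^2)^{1-\tau}$. For $t<0$ we have $1-\Psi(t)\le2$. This proves the distance bound.

Since $Z=-Z$, the triangle inequalities are equivalent to
$$1+\Psi(t_1)+\Psi(t_2)+\Psi(t_3)\ge0$$
for the inner products $t_1\le t_2\le t_3$ of every triple. This is clear if $t_2\ge0$.

Otherwise, negate the vector shared by the pairs that give $t_1$ and $t_2$, and use it as $o$ in (6). Then $x=1+t_1\le y=1+t_2<1$. Put $B=1-y$, so that $t_3\ge-B$. We must show
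$$\Psi(B)-\Psi(t_3)\le1-\Psi(1-x).$$
Condition (6) reads $B-t_3\le x(1+\varepsilon+\Lambda y)$. We may assume $t_3<B$, which forces $x>0$. On $[-B,B]$ we have $\Psi'\le\Psi'(B)$. Convexity on $[0,1]$ gives $(1-\Psi(1-x))/x\ge(1-\Psi(B))/y$. It therefore suffices to prove
$$(1+\varepsilon+\Lambda y)\,\frac{y\,\Psi'(B)}{\Psi(B)}\le\frac1{\Psi(B)}-1.\tag{7}$$

Put $r=y/B\ge y$ and $P=(1-B^2)^{1-\tau}\ge y$. Since $2yB\le1-B^2$, we have $y\Psi'(B)/\Psi(B)\le qr+(1-\tau)P$. So the left side of (7) is at most
$$(qr+P)(1+\Lambda r)-\tau P+\varepsilon(qr+P).$$
The right side equals $(1+r)^qe^P-1$, which is at least
$$qr+\tbinom q2r^2+P+qrP\ \ge\ (qr+P)(1+\Lambda r)+qr^2.$$

It remains to check that $\varepsilon(qr+P)\le qr^2+\tau P$. This is immediate if $r\ge\varepsilon$. If $r<\varepsilon$, then $B=1/(1+r)>1/2$, so $r\le2y\le2P$. In that case $\varepsilon(qr+P)\le(2q+1)\varepsilon P\le\tau P$. ∎

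### 5.2 Antisymmetric vectors on pairs of vertices

Let $\varphi_u$, $u\in V$, be unit vectors such that $\delta(u,v)=1-\langle\varphi_u,\varphi_v\rangle$ is a semimetric with values in $[0,1]$. Let $\bar\varphi$ be their mean, and define
$$g(u,v)=\langle\varphi_u-\bar\varphi,\varphi_v-\bar\varphi\rangle,\qquad X_\kappa=\{(u,v)\in V^2:|g(u,v)|\le\kappa\}.$$
For pairs $a=(u,v)$ and $a'=(u',v')$, put $\Delta(a,a')=\delta(u,u')+\delta(v,v')$.

**Lemma 5.2.** *There are absolute constants $\kappa_0\in(0,1/100]$ and $\Lambda\ge1$ with the following property. If $|\bar\varphi|\le\kappa_0$ and $0<\kappa\le\kappa_0$, then there are unit vectors $\zeta_a$, $a\in X_\kappa$, that satisfy (6) with $\varepsilon=\Lambda\kappa^3$, and*
$$\zeta_{\sigma a}=-\zeta_a,\qquad 1-\langle\zeta_a,\zeta_{a'}\rangle\le\Lambda\,\Delta(a,a').$$

*Proof.* All implied constants are absolute and hold uniformly for $\kappa_0\le1/100$. Put $\psi_u=(\varphi_u-\bar\varphi)^{\otimes2}$. For $a=(u,v)\in X_\kappa$, define
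$$\zeta_a=\frac{\nu(a)}{\sqrt2}\,(\psi_u\otimes\psi_v-\psi_v\otimes\psi_u),\qquad \nu(a)=\big(g(u,u)^2g(v,v)^2-g(u,v)^4\big)^{-1/2}.$$
Since $|g-(1-\delta)|\le3\kappa_0$, the factor $\nu$ is well defined and equals $1+O(\kappa_0)$. The $\zeta_a$ are unit vectors with $\zeta_{\sigma a}=-\zeta_a$. Their inner products are
$$h(a,a')=\nu(a)\nu(a')\,\big(g_1^2g_2^2-g_3^2g_4^2\big),\tag{8}$$
where $g_1=g(u,u')$, $g_2=g(v,v')$, $g_3=g(u,v')$ and $g_4=g(v,u')$.

The triangle inequality for $\delta$ gives $|\langle\varphi_u-\varphi_{u'},\varphi_v\rangle|\le\delta(u,u')$ for all $v$. So $g$ is $2$-Lipschitz in each argument, and $\nu$ is $O(1)$-Lipschitz on $X_\kappa$. Thus $h=H(\Theta)$, where $H$ is a fixed polynomial and
$$\Theta(a,a')=(\nu(a),\nu(a'),g_1,g_2,g_3,g_4)$$
is bounded and $O(1)$-Lipschitz in each argument with respect to $\Delta$. In particular $1-h=O(\Delta)$.

Fix $a,a',o\in X_\kappa$, and put $\Delta_1=\Delta(a,o)$ and $\Delta_2=\Delta(a',o)$. For a function $Q$ of two arguments, write
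$$\square Q=Q(a,a')-Q(a,o)-Q(o,a')+Q(o,o).$$
Then $\square h=\langle\zeta_a-\zeta_o,\zeta_{a'}-\zeta_o\rangle$. With $\Theta_0=\Theta(o,o)$, the Lipschitz bounds give
$$p:=\Theta(a,o)-\Theta_0=O(\Delta_1),\qquad p':=\Theta(o,a')-\Theta_0=O(\Delta_2),$$
and $\square\Theta=O(\min\{\Delta_1,\Delta_2\})$. The second derivatives of $H$ are bounded on bounded sets. Therefore
$$H(\Theta_0+p+p')-H(\Theta_0+p)-H(\Theta_0+p')+H(\Theta_0)=O(\Delta_1\Delta_2),$$
$$H(\Theta_0+p+p'+\square\Theta)-H(\Theta_0+p+p')=\nabla H(\Theta_0)\cdot\square\Theta+O(\Delta_1\Delta_2).$$
Adding these two identities gives $\square h=\nabla H(\Theta_0)\cdot\square\Theta+O(\Delta_1\Delta_2)$.

Write $o=(i,j)$. The six coordinates contribute as follows.

- The two $\nu$-coordinates each depend on one argument only, so their mixed differences vanish.
- We have $\square g_1=\delta(u,i)+\delta(i,u')-\delta(u,u')\ge0$. Its coefficient is $2\nu(o)^2g(i,i)g(j,j)^2\ge1$. The same holds for $g_2$.
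- The coefficients of $\square g_3$ and $\square g_4$ equal $-2\nu(o)^2g(i,j)^3=O(\kappa^3)$.

Consequently,
$$\square h\ge\square g_1+\square g_2-O(\kappa^3)\min\{\Delta_1,\Delta_2\}-O(\Delta_1\Delta_2).\tag{9}$$

To deduce (6), it suffices to show $\Delta\le4(1-h)$. Taking $a'=a$ in (9) gives
$$1-h(a,o)\ge\Delta_1-O(\kappa_0^3)\Delta_1-O(\Delta_1^2).$$
For small $\kappa_0$, this is at least $\Delta_1/2$ whenever $\Delta_1$ is below an absolute constant $\Delta_0>0$.

If $\Delta_1\ge\Delta_0$, we drop the negative term in (8) and obtain
$$h(a,o)\le(1-\delta(u,i))^2(1-\delta(v,j))^2+O(\kappa_0)\le1-\Delta_1/2+O(\kappa_0).$$
This is at most $1-\Delta_1/4$ once $\kappa_0$ is chosen small enough in terms of $\Delta_0$. ∎

### 5.3 Transfer of the integrality gap

Lemma 5.2 applies only to pairs whose centered vectors are almost orthogonal. A large gap itself forces most pairs to be of this kind.

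**Theorem 5.1.** *There are absolute constants $c,C_0>0$ with the following property. Suppose that a connected graph on $n\ge3$ vertices, with uniform vertex weights, has Goemans–Linial gap $\Gamma\ge C_0(\ln n)^{1/3}$. Then there is a Min UnCut instance on at most $n^2$ vertices for which (5) has gap at least $c\,\Gamma$.*

*Proof.* Let $\lambda$ be the optimal normalized cut and let $d$ be an optimal relaxed solution. Replace each weight $w_{ij}$ by $\min\{w_{ij},\lambda\}$. A cut that contains a changed edge has normalized cut at least $4\lambda$. So we still have
$$\operatorname{NCut}(C)\ge\lambda\ \text{ for all }C,\qquad \sum_{i<j}w_{ij}d(i,j)\le\frac\lambda{2\Gamma}.\tag{10}$$

*Concentration.* Integrating the first inequality over the level sets of $f:V\to\mathbb R$ gives $\sum_{i<j}w_{ij}|f_i-f_j|\ge\frac\lambda2\mathbb E|f_u-f_v|$. Every $f$ that is $1$-Lipschitz for $d$ therefore satisfies
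$$\mathbb E|f-\mathbb Ef|\le1/\Gamma.\tag{11}$$
Apply this to each function $d(u,\cdot)$ and to $u\mapsto\mathbb E_v\,d(u,v)$. We get $\mathbb E|d(u,v)-1|\le2/\Gamma$, and so $\Pr[d(u,v)<1/2]\le4/\Gamma$.

Fix a constant $L\ge1$ with $e^{-L/2}\le\kappa_0^2/2$. Gaussian kernels are positive semidefinite, so there are unit vectors with $\langle\varphi_u,\varphi_v\rangle=e^{-Ld(u,v)}$. The function $\delta=1-e^{-Ld}$ is a semimetric and is at most $Ld$. For large $C_0$,
$$|\bar\varphi|^2=\mathbb E\,e^{-Ld(u,v)}\le e^{-L/2}+4/\Gamma\le\kappa_0^2.$$

Put $\kappa=64L/\Gamma$, which is at most $\kappa_0$ for large $C_0$. Each function $g(\cdot,v)$ has mean zero and is $2L$-Lipschitz for $d$. By (11), $\mathbb E|g|\le2L/\Gamma=\kappa/32$. By (10), the weighted sum of the absolute differences of $|g|$ along the edges of $G^2$ is at most
$$4L\cdot\frac\lambda{2\Gamma}=\frac{\lambda\kappa}{32}.$$
Averaging over thresholds and applying Markov's inequality, we find $t\in[\kappa/2,\kappa]$ such that $X=X_t$ satisfies
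$$\operatorname{cut}_2(X)\le\lambda/16,\qquad\mu(X)\ge15/16.\tag{12}$$
The set $X$ is invariant under $\sigma$. It contains no pair $(u,u)$, because $g(u,u)\ge1-3\kappa_0$.

*The instance.* The vertex set is $X$. For every edge $\{a,a'\}$ of $G^2$ inside $X$, with its ends in an arbitrary order, add a negative link $\{a,\sigma a'\}$ of the same weight. For every pair $\{a,\sigma a\}$, add a negative link of weight $\lambda$.

*The true optimum.* A set $A\subseteq X$ that violates a link of the second kind has cost at least $\lambda$. Any other $A$ contains exactly one point of each pair $\{a,\sigma a\}$, and its cost is the weight of the edges of $G^2$ between $A$ and $X\setminus A$. For such a set, $15/32\le\mu(A)\le1/2$. By Lemma 3.1 and (12), its cost is at least
$$\operatorname{cut}_2(A)-\operatorname{cut}_2(X)\ge\Big(\frac{255}{1024}-\frac1{16}\Big)\lambda\ge\frac\lambda6.$$

*The relaxed optimum.* Lemma 5.2 provides vectors on $X$ that satisfy (6) with $\varepsilon=O(\Gamma^{-3})$. Fix an odd constant $q\ge2\Lambda+3$ and put $\tau=1/\ln n$. For large $C_0$ we have $(2q+1)\varepsilon\le\tau$. Lemma 5.1 then gives a feasible solution of (5) with $\tilde\zeta_{\sigma a}=-\tilde\zeta_a$.

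The links of the second kind cost nothing in this solution. A link that comes from an edge $\{i,j\}$ of $G$ costs $O(d(i,j)^{1-\tau})$ per unit of weight, and these links have total weight at most $2w_{ij}$. Distinguishing $d\ge n^{-3}$ from $d<n^{-3}$ shows that $d^{1-\tau}\le e^3(d+n^{-3})$. Since $w_{ij}\le\lambda$, the value of the solution is
$$O\Big(\sum_{i<j}w_{ij}\big(d(i,j)+n^{-3}\big)\Big)=O\Big(\frac\lambda\Gamma+\frac\lambda n\Big)=O\Big(\frac\lambda\Gamma\Big).$$
The last step uses $\Gamma=O(\sqrt{\log n})$ [ARV09]. ∎

The main theorem of [OAI26c] states that, along a sequence $n\to\infty$, there are $n$-vertex graphs with nonnegative edge weights and uniform demands whose Goemans–Linial optimum is positive and whose gap is at least $c'\sqrt{\log n}/(\log\log n)^3$. Here $c'>0$ is an absolute constant. For large $n$ these graphs satisfy the hypothesis of Theorem 5.1.

**Corollary 5.1.** *For infinitely many $N$, the relaxation (5) of Min UnCut, with all its triangle inequalities, has integrality gap*
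$$\Omega\left(\frac{\sqrt{\log N}}{(\log\log N)^3}\right)$$
*on weighted instances with $N$ vertices.*

Corollary 5.1 is the only statement of this paper that depends on [OAI26c]. Since Theorem 5.1 loses only a constant factor, any improvement of the gap for uniform sparsest cut carries over to Min UnCut, up to the $O(\sqrt{\log N})$ upper bound of [ACMM05].

## References

[ACMM05] A. Agarwal, M. Charikar, K. Makarychev, Y. Makarychev. $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. *STOC*, 2005.

[ARV09] S. Arora, S. Rao, U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *J. ACM*, 2009.

[BFK+11] N. Bansal, U. Feige, R. Krauthgamer, K. Makarychev, V. Nagarajan, J. Naor, R. Schwartz. Min-max graph partitioning and small set expansion. arXiv:1110.4319.

[EOK07] A. Eriksson, C. Olsson, F. Kahl. Normalized cuts revisited: a reformulation for segmentation with linear grouping constraints. *ICCV*, 2007.

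[ES81] B. Efron, C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 1981.

[KKMO07] S. Khot, G. Kindler, E. Mossel, R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 2007.

[KM13] D. Kane, R. Meka. A PRG for Lipschitz functions of polynomials with applications to sparsest cut. *STOC*, 2013.

[KT02] J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.

[KV06] S. Kenkre, S. Vishwanathan. Approximation algorithms for the bipartite multi-cut problem. arXiv:cs/0609031.

[KV15] S. Khot, N. Vishnoi. The Unique Games Conjecture, integrality gap for cut problems and embeddability of negative-type metrics into $\ell_1$. *J. ACM*, 2015.

[KW14] R. Krauthgamer, T. Wagner. Cheeger-type approximation for sparsest $st$-cut. arXiv:1410.3889.

[LR99] T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 1999.

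[MT18] P. Manurangsi, L. Trevisan. Mildly exponential time approximation algorithms for vertex cover, uniform sparsest cut and related problems. arXiv:1807.09898.

[NY18] A. Naor, R. Young. Vertical perimeter versus horizontal perimeter. *Ann. of Math.*, 2018.

[OAI26a] OpenAI. Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math, 2026.

[OAI26b] OpenAI. Constant-factor hardness of Min-UnCut. Preprint, github.com/openai/math, 2026.

[OAI26c] OpenAI. Near-square-root logarithmic integrality gaps for uniform sparsest cut. Preprint, github.com/openai/math, 2026.

[RH12] S. S. Rangapuram, M. Hein. Constrained 1-spectral clustering. *AISTATS*, 2012. arXiv:1505.06485.

[RS10] P. Raghavendra, D. Steurer. Graph expansion and the Unique Games Conjecture. *STOC*, 2010.

[SM00] J. Shi, J. Malik. Normalized cuts and image segmentation. *IEEE TPAMI*, 2000.

[ST11] S. Sachdeva, M. Tulsiani. Cuts in Cartesian products of graphs. arXiv:1105.3383.

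[SYY25] T. Soma, M. Ye, Y. Yoshida. $O(\log n)$-approximation algorithms for bipartiteness ratio. arXiv:2507.12847.

[Tre12] L. Trevisan. Max cut and the smallest eigenvalue. *SIAM J. Comput.*, 2012.

[vN51] J. von Neumann. Various techniques used in connection with random digits. *NBS Applied Mathematics Series* 12, 1951.

[WCRS01] K. Wagstaff, C. Cardie, S. Rogers, S. Schrödl. Constrained k-means clustering with background knowledge. *ICML*, 2001.

[XLS09] L. Xu, W. Li, D. Schuurmans. Fast normalized cut with linear constraints. *CVPR*, 2009.
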